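# Sharp tail probabilities for the eigenvalues of graph Laplacians on data clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat\lambda_l$ be the $l$-th eigenvalue of the unnormalized Laplacian of an $\varepsilon$-proximity graph on $n$ independent samples from a closed manifold of dimension $m\ge2$. Let $\lambda_l$ be its continuum limit. For simple $\lambda_l$ we determine the logarithms of both tail probabilities, up to constant factors, at every deviation $\delta$ with $\varepsilon^2+\log n/(n\varepsilon^m)\ll\delta\lesssim1$. We also find the scale at which each tail ceases to be Gaussian with the Cramér–Rao variance. The upper tail has critical dimension five. A fixed upward deviation has speed $n\varepsilon^{(m-1)/2}\log(1/\varepsilon)$ for $m\le4$, speed $n\varepsilon^2\log^3(1/\varepsilon)$ for $m=5$, and speed $n\varepsilon^2$ for $m\ge6$. These speeds are attained when a vanishing fraction of the sample forms a branched conducting network.

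**Keywords:** manifold learning, graph Laplacian, random geometric graph, large deviations, moderate deviations, branched transport.

## 1. Introduction

Spectral clustering, Laplacian eigenmaps and related algorithms read the geometry of a data set from the bottom of the spectrum of a graph Laplacian. For independent samples $x_1,\dots,x_n$ from a density $\rho$ on an $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$, the unnormalized graph Laplacian is
$$
\Delta_nu(x_i)=\frac1{n\varepsilon^{m+2}}\sum_{j=1}^n\eta\Big(\frac{|x_i-x_j|}{\varepsilon}\Big)\big(u(x_i)-u(x_j)\big).
$$
Its eigenvalues $0=\hat\lambda_1\le\hat\lambda_2\le\cdots$ approximate the eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ of $\Delta_\rho=-\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot\,)$.

Li, García Trillos, Li and Suchan [13] proved that $\sqrt n(\hat\lambda_l-\mathbb E\hat\lambda_l)$ is asymptotically normal. They identified the limiting variance $\sigma_l^2$ with a Cramér–Rao bound and with a squared Fisher–Rao gradient. This suggests that an error of size $\delta$ has probability about $\exp(-n\delta^2/2\sigma_l^2)$, and that it is caused by a smooth tilt of the data along that gradient. The available concentration bounds have the much smaller exponent $n\varepsilon^m\delta^2$.

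We determine the true exponents:
$$
-\log\mathbb P(\hat\lambda_l\ge\lambda_l+\delta)\asymp n\min\{\delta^2,\Psi\},\qquad
-\log\mathbb P(\hat\lambda_l\le\lambda_l-\delta)\asymp n\min\{\delta^2,\varepsilon^m\},
$$
where $\Psi$ is the explicit function of $\delta$, $\varepsilon$ and $m$ in (1.1). The Gaussian prediction is correct, with its constant, as long as $\delta^2$ is much smaller than the other term in the minimum.

The main difficulty is the upper tail. Isolating a few points lowers $\hat\lambda_l$ to zero, but raising it requires better conduction over long distances. We bound the probability from below by planting a tree of dense tubes, whose thinnest branches collect current from a Cantor-type set. For the matching upper bound, we show that every cheaper arrangement of excess points can be neutralized by modifying the test functions in the min–max principle.

### 1.1. Setup and Assumptions

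**Assumption 1.** $\mathcal M$ is smooth, compact, connected and without boundary, and $m\ge2$. The density $\rho$ is positive and belongs to $C^{2,\alpha}(\mathcal M)$ for some $\alpha>0$. The kernel $\eta:[0,\infty)\to[0,\infty)$ is Lipschitz and non-increasing, vanishes on $[1,\infty)$, and satisfies $\frac12\int_{\mathbb R^m}\eta(|v|)v_1^2\,dv=1$.

**Assumption 2.** For a fixed $T>0$, the sequences $\varepsilon=\varepsilon_n$ and $\delta=\delta_n$ satisfy
$$
\varepsilon^2+\frac{\log n}{n\varepsilon^m}\ll\delta\le T .
$$

These two assumptions are always in force. For fixed $\delta$, the second allows every $\varepsilon$ with $(\log n/n)^{1/m}\ll\varepsilon\ll1$. We fix $l\ge2$.

**Assumption 3.** The eigenvalue $\lambda_l$ is simple.

We also write $\rho$ for the measure $\rho\,dx$. Let $u_1=1,u_2,\dots$ be eigenfunctions of $\Delta_\rho$, orthonormal in $L^2(\rho)$. They are of class $C^3$ by Schauder theory. Set
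$$
\xi=2\rho|\nabla u_l|^2-\lambda_lu_l^2-\lambda_l,\qquad\sigma_l^2=\int\xi^2\,d\rho .
$$
Then $\int\xi\,d\rho=0$, and $\sigma_l>0$ because $\xi<0$ at a maximum of $u_l$.

### 1.2. Main Results

Put $L=\log(\delta/\varepsilon^m)$ and
$$
\Psi=\begin{cases}
\varepsilon^{\frac{m-1}2}\,\delta^{\frac{m+1}{2m}}\,L,&m=2,3,4,\\[2pt]
\varepsilon^2\delta L^3+\varepsilon^2\delta^{3/5}L^{7/5},&m=5,\\[2pt]
\varepsilon^2\delta+\varepsilon^{2m/5}\delta^{3/5}L^{4/5},&m\ge6.
\end{cases}\tag{1.1}
$$

**Theorem 1 (Upper tail).** *Under Assumption 3 there are $c,C>0$, depending only on $\mathcal M,\rho,\eta,l,T$, such that for all large $n$*
$$
c\,n\min\{\delta^2,\Psi\}\le-\log\mathbb P(\hat\lambda_l\ge\lambda_l+\delta)\le C\,n\min\{\delta^2,\Psi\}.
$$
*If $\delta^2\ll\Psi$, the middle expression equals $(1+o(1))\,n\delta^2/(2\sigma_l^2)$.*

**Theorem 2 (Lower tail).** *Under Assumption 3, if $\delta\le\lambda_l$, then for all large $n$*
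$$
c\,n\min\{\delta^2,\varepsilon^m\}\le-\log\mathbb P(\hat\lambda_l\le\lambda_l-\delta)\le C\,n\min\{\delta^2,\varepsilon^m\}.
$$
*If $\delta^2\ll\varepsilon^m$, the middle expression equals $(1+o(1))\,n\delta^2/(2\sigma_l^2)$.*

Thus the upper tail is Gaussian for $\delta\ll\delta_*$ and heavier than Gaussian for $\delta\gg\delta_*$, where $\delta_*$ is as follows.

| $m$ | $2,3,4$ | $5$ | $6,7$ | $\ge8$ |
|---|---|---|---|---|
| $\delta_*$ | $\big(\varepsilon^{m-1}\log^2\frac1\varepsilon\big)^{m/(3m-1)}$ | $\varepsilon^{10/7}\log\frac1\varepsilon$ | $\varepsilon^{2m/7}\log^{4/7}\frac1\varepsilon$ | $\varepsilon^2$ |

In particular, for $m\ge8$ neither tail is Gaussian at any scale allowed by Assumption 2. Fixed upward deviations need no eigengap.

**Theorem 3 (Fixed deviations).** *For every $l\ge2$ and every fixed $\delta>0$, whatever the multiplicity of $\lambda_l$,*
$$
-\log\mathbb P(\hat\lambda_l\ge\lambda_l+\delta)\asymp\begin{cases}n\varepsilon^{(m-1)/2}\log(1/\varepsilon),&m=2,3,4,\\ n\varepsilon^2\log^3(1/\varepsilon),&m=5,\\ n\varepsilon^2,&m\ge6,\end{cases}
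$$
*with constants that also depend on $\delta$.*

**Remark 1.** Eigenvalues are monotone in the kernel. Squeezing an indicator between Lipschitz kernels with nearly the same second moment therefore extends Theorem 3 to unweighted random geometric graphs. The case $l=2$ is the upper tail of their algebraic connectivity.

The last theorem describes the sample when a non-Gaussian upward deviation occurs. Let $N_i=\#\{j:|x_j-x_i|\le\varepsilon\}$, which is typically of order $n\varepsilon^m$. Note that $\Psi\ll\delta$.

**Theorem 4 (Localization).** *Suppose that Assumption 3 holds and $\Psi\ll\delta^2$. Conditionally on $\hat\lambda_l\ge\lambda_l+\delta$, with probability tending to one,*
$$
\frac1n\sum_i\xi(x_i)=o(\delta),\qquad\#\{i:N_i>Cn\varepsilon^m\}\le Cn\Psi,\qquad\max_iN_i\ge c\,\frac{\delta L}{\Psi}\,n\varepsilon^m .
$$

So the linear statistic behind the central limit theorem does not detect the deviation, while a vanishing fraction of the vertices have unusually large degree.

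### 1.3. Literature Review

High-probability rates of spectral convergence were proved in [4, 9, 10], among other works. The estimate of [10], in the form recorded in [13], is
$$
\mathbb P\big(|\hat\lambda_l-\lambda_l|>C(\varepsilon^2+t)\big)\le Cn\varepsilon^{-m}e^{-cn\varepsilon^mt^2}.
$$
Theorems 1 and 2 show that this exponent is sharp only for downward deviations of order one. Divol [8] proved mean-square bounds on general metric measure spaces. Bae and Polonik [2] obtained first-order expansions for normalized Laplacians, with concentration bounds for the remainder and without an eigengap. We know of no earlier matching bounds for the upper tail, and of no moderate deviation theorem for these eigenvalues.

The closest large deviation result is due to Chatterjee and Harel [5]. They showed that a random geometric graph with too many edges contains one giant clique. Like them, we work with the counts in small cells.

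Several tools are borrowed. Measuring the residual of an eigenfunction in a discrete $H^{-1}$ norm is an idea of [10]; see also [8]. We also use decoupling [6] and Lipschitz truncation [1]. Our trees are variants of the dyadic constructions of branched transport [3, 11, 14]. A competition between branched transport and a negative Sobolev norm also appears in models of superconductors [7].

### 1.4. Outline

Section 2 reduces the theorems to four estimates and then proves them. Section 3 explains informally why five is the critical dimension, and Section 4 concludes. Two computations are placed in the appendices.

**Additional notation.** Constants $c,C$ depend only on $\mathcal M,\rho,\eta,l,T$. All statements are for $n$ large, in a way that may depend on the sequences and on fixed auxiliary parameters. We write $d$ for geodesic distance, $\mu_n$ for the empirical measure, and $\mu(f)=\int f\,d\mu$. The norm and inner product of $L^2(\mu)$ carry the subscript $\mu$.

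## 2. Analysis

For a finite measure $\mu$ put $\eta_\varepsilon(x,y)=\eta(|x-y|/\varepsilon)$ and
$$
\mathcal E_\mu(f,g)=\frac1{2\varepsilon^{m+2}}\iint\eta_\varepsilon(x,y)\,(f(x)-f(y))(g(x)-g(y))\,d\mu(x)\,d\mu(y).
$$
Write $\mathcal E_\mu(f)=\mathcal E_\mu(f,f)$ and $\|f\|_{1,\mu}^2=\mathcal E_\mu(f)+\|f\|_\mu^2$. The quadratic form of $\Delta_n$ is $\mathcal E_{\mu_n}$.

Set $G=\delta/\varepsilon^m$ and $H_*=\Psi/\varepsilon^m$. Assumption 2 gives
$$
1\le H_*\ll G,\qquad n\varepsilon^m\gg\log n,\qquad n\delta^2\gg\log n,\qquad n\delta\gg\varepsilon^{-m}\log n.\tag{2.1}
$$

**Cells.** Fix $\theta>0$ with $\eta(5\theta)>0$. Partition $\mathcal M$ into the Voronoi cells $Q_a$ of a maximal $\theta\varepsilon$-separated set $\{z_a\}$, so that $\rho(Q_a)\asymp\varepsilon^m$. Write $a\sim b$ if $d(z_a,z_b)\le3\varepsilon$, allowing $a=b$. This defines a connected graph in which balls of radius $r\ge1$ contain at most $Cr^m$ cells. The kernel $\eta_\varepsilon$ vanishes on $Q_a\times Q_b$ unless $a\sim b$.

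Put $K_a=\mu(Q_a)/\rho(Q_a)$. A cell is *heavy* if $K_a>8$ and *light* otherwise. The measure $\mu$ is *regular* if $\frac12\le K_a\le2$ for all $a$.

**Two error statistics.** Define the uniformly bounded functions
$$
\phi_j(x,y)=\eta_\varepsilon(x,y)\frac{u_j(x)-u_j(y)}{\varepsilon},\qquad g_{ij}(x,y)=\phi_j(x,y)\frac{u_i(x)-u_i(y)}{2\varepsilon},\qquad\Gamma_{ij}=\rho\,\nabla u_i\cdot\nabla u_j .
$$
Let $\mathcal F$ consist of $u_iu_j$, $\Gamma_{ij}$ and $\phi_j(x,\cdot)$, for $x\in\mathcal M$ and $i,j\le l_0$. Here $l_0\ge l$ is a constant fixed in the proof of Proposition 6; without Assumption 3 take $l_0=l$. With $\nu=\mu-\rho$ and $Z_a=\varepsilon^{-m}\sup_{f\in\mathcal F}|\int_{Q_a}f\,d\nu|$, set
$$
\mathcal Z=\varepsilon^2+\varepsilon^m\sum_{a\text{ light}}Z_a^2+\varepsilon^{-m}\sum_{i,j\le l}\ \sum_{\substack{a\sim b\\ \text{both light}}}\Big|\iint_{Q_a\times Q_b}g_{ij}\,d\nu\,d\nu\Big|,\qquad H=\sum_{a\text{ heavy}}K_a\log K_a .
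$$
Unless another measure is specified, these are evaluated at $\mu_n$.

**Lemma 5.** *For each fixed $\beta>0$,*
$$
\mathbb P(\mathcal Z>\beta\delta)\le e^{-c\beta n\delta},\qquad\mathbb P(H>\beta H_*)\le e^{-c\beta n\Psi},\qquad\mathbb P(\mu_n\text{ is not regular})\le e^{-cn\varepsilon^m}.
$$

**Proposition 6.** *Under Assumption 3, let $\mu$ be a regular probability measure with $\mathcal Z\le c$. If $f=\tau u_l+h$, with $\tau\in\mathbb R$ and $h$ orthogonal to $u_1,\dots,u_l$ in $L^2(\mu)$, then*
$$
\mathcal E_\mu(f)-\lambda_l\|f\|_\mu^2\ge(\mu(\xi)-C\mathcal Z)\,\tau^2+c\|h\|_{1,\mu}^2.\tag{2.2}
$$
*If $\mu=\mu_n$, then $\hat\lambda_l\ge\lambda_l+\mu_n(\xi)-C\mathcal Z$.*

**Proposition 7.** *Suppose that $0<\beta\le c$, $\mathcal Z\le\beta\delta$ and $H\le\beta H_*$. Then $\hat\lambda_l\le\lambda_l+C\sqrt{\beta\delta}$. Under Assumption 3, $\hat\lambda_l\le\lambda_l+\mu_n(\xi)+C\beta\delta$.*

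We write $\tilde{\mathbb P}$ for the law of $n$ independent samples from another density $\tilde\rho$.

**Proposition 8.** *Under Assumption 3 there are densities $\tilde\rho=\tilde\rho_n$ with $\mathrm{KL}(\tilde\rho\,|\,\rho)\le C\Psi$ and $\tilde{\mathbb P}(\hat\lambda_l\ge\lambda_l+\delta)\to1$. If $\delta\ge\delta_0>0$, this holds without Assumption 3, with $C$ depending also on $\delta_0$.*

*Proof of Theorems 1, 2 and 3.* For small $\beta$, Lemma 5, Proposition 7 and Bernstein's inequality give
$$
\mathbb P(\hat\lambda_l\ge\lambda_l+\delta)\le\exp\Big(-\frac{(1-C\beta)^2n\delta^2}{2\sigma_l^2+C\delta}\Big)+2e^{-c\beta n\Psi}.
$$
Proposition 6 gives the same bound for the lower tail, with $\varepsilon^m$ in place of $\Psi$. These are the required upper bounds on the probabilities. In the Gaussian ranges $\delta\to0$, and letting $\beta\to0$ after $n\to\infty$ gives the sharp constant. For Theorem 3, use the first assertion of Proposition 7 with $C\sqrt{\beta\delta}<\delta$.

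For the lower bounds we use the entropy inequality [12, Appendix 1]
$$
\tilde{\mathbb P}(A)\log\frac1{\mathbb P(A)}\le n\,\mathrm{KL}(\tilde\rho\,|\,\rho)+\log2.\tag{2.3}
$$
With Proposition 8, it gives $\mathbb P(\hat\lambda_l\ge\lambda_l+\delta)\ge e^{-Cn\Psi}$. This completes Theorem 3.

Next fix distinct points $y_1,\dots,y_{l-1}\in\mathcal M$. Suppose that $x_i\in B(y_i,\varepsilon)$ for $i<l$ and that all other samples avoid the balls $B(y_i,4\varepsilon)$. Then the graph has at least $l$ components, so $\hat\lambda_l=0$. This event has probability at least $(c\varepsilon^m)^{l-1}(1-C\varepsilon^m)^n\ge e^{-Cn\varepsilon^m}$.

There remain the indices $n$ with $\delta^2\le\Psi$. Along them $\delta\to0$. Fix $\gamma>0$ and take $\tilde\rho=(1+s\xi)\rho$ with $s=\pm(1+\gamma)\delta/\sigma_l^2$. Its relative entropy is $(1+o(1))s^2\sigma_l^2/2$.

Under $\tilde{\mathbb P}$, Chernoff's bound shows that $\mu_n$ is regular, and hence $H=0$, with probability tending to one. By (2.3) and Lemma 5, $\tilde{\mathbb P}(\mathcal Z>\beta\delta)\to0$ for every $\beta>0$. Propositions 6 and 7 and Chebyshev's inequality now give $(\hat\lambda_l-\lambda_l)/\delta\to\pm(1+\gamma)$ in $\tilde{\mathbb P}$-probability. Applying (2.3) and letting $\gamma\to0$, both tails are at least $\exp(-(1+o(1))n\delta^2/2\sigma_l^2)$. ∎

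### 2.1. Concentration of the Error Statistics

*Proof of Lemma 5.* A Poisson variable of mean $n$ equals $n$ with probability at least $c/\sqrt n$, and all three exponents are $\gg\log n$. We may therefore replace $n\mu_n$ by a Poisson process $\Pi$ of intensity $n\rho$. Distinct cells are then independent. Put $D=n\varepsilon^m$ and $\tilde\Pi=\Pi-n\rho$.

The third estimate follows from Chernoff's bound and a union bound. For $x\ge8$, Chernoff's bound also gives $\mathbb P(K_a\ge x)\le e^{-cDx\log x}$. Hence $\mathbb Ee^{c'DH}\le(1+Ce^{-cD})^{C\varepsilon^{-m}}\le2$ for a small constant $c'$. This proves the second estimate.

For the first, let $|f|\le C$ be supported in one cell and let $X=\int f\,d\tilde\Pi$. The exponential formula, followed by the resulting tail bound, gives
$$
\mathbb Ee^{sX}\le\exp\Big(s^2n\int f^2d\rho\Big)\ \text{ if }\|sf\|_\infty\le1,\qquad\mathbb E\big[e^{cX^2/D};\,|X|\le CD\big]\le C.\tag{2.4}
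$$
On a light cell $|X|\le CD$. The class $\mathcal F$ has a $1/n$-net in the uniform norm with at most $n^C$ elements. Therefore $\mathbb E\exp(cDZ_a^2\mathbf 1_{a\text{ light}})\le n^C$.

Now let $g=g_{ij}\mathbf 1_{Q_a\times Q_b}$ and $I=\iint g\,d\tilde\Pi\,d\tilde\Pi$. Split $\Pi$ by fair coin tosses into independent Poisson processes $\Pi^1,\Pi^2$. Since $g$ vanishes on the diagonal,
$$
I=4\,\mathbb E\Big[\int X(y)\,d\tilde\Pi^2(y)\,\Big|\,\Pi\Big],\qquad X(y)=\int g(x,y)\,d\tilde\Pi^1(x).
$$
If $a$ is light, the $\Pi^1$-measurable event $E=\{\sup|X|\le CD\}$ occurs. Apply Jensen's inequality, and then (2.4) conditionally on $\Pi^1$. For small $c'$ this yields
$$
\mathbb E\big[e^{c'|I|/D};\,a,b\text{ light}\big]\le2\,\mathbb E\Big[\exp\Big(\frac{Cc'^2}{D\,\rho(Q_b)}\int_{Q_b}X^2d\rho\Big);E\Big]\le C .
$$
The last step uses Jensen's inequality in $y$ and the second part of (2.4).

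The pairs $a\sim b$ split into boundedly many classes, within each of which distinct pairs share no cell. Independence and Hölder's inequality give
$$
\mathbb Ee^{cn\mathcal Z}\le\exp(Cn\varepsilon^2+C\varepsilon^{-m}\log n)=e^{o(n\delta)}.
$$
Markov's inequality finishes the proof. ∎

### 2.2. Bulk Term

Appendix A shows that, uniformly in $x$,
$$
\varepsilon^{-m}\!\int g_{ij}(x,y)\,d\rho(y)=\Gamma_{ij}(x)+O(\varepsilon^2),\qquad\varepsilon^{-m-1}\!\int\phi_j(x,y)\,d\rho(y)=\lambda_ju_j(x)+O(\varepsilon).\tag{2.5}
$$
Let $\mu$ be a probability measure, and expand $\mu\otimes\mu=(\rho+\nu)^{\otimes2}$ on pairs of light cells. In the three terms other than $\nu\otimes\nu$, restoring the pairs that contain a heavy cell costs $O(\varepsilon^mH)$. Thus, for $i,j\le l$,
$$
\varepsilon^{-m}\sum_{\substack{a\sim b\\ \text{both light}}}\iint_{Q_a\times Q_b}g_{ij}\,d\mu\,d\mu=\lambda_j\mathbf 1_{i=j}+2\nu(\Gamma_{ij})+O(\mathcal Z+\varepsilon^mH).\tag{2.6}
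$$
By Cauchy–Schwarz,
$$
|\nu(f)|\le C(\sqrt{\mathcal Z}+\varepsilon^mH),\qquad f\in\mathcal F.\tag{2.7}
$$

For regular $\mu$, let $h_a$ be the $\mu$-average of $h$ on $Q_a$, and let $\bar h=\sum_ah_a\mathbf 1_{Q_a}$. Appendix A proves
$$
\varepsilon^{-2}\|h-\bar h\|_\mu^2+\varepsilon^{m-2}\sum_{a\sim b}(h_a-h_b)^2\le C\mathcal E_\mu(h).\tag{2.8}
$$
It also constructs a Lipschitz function $\tilde h$ on $\mathcal M$, linear in $h$, with
$$
|\tilde h-h_a|+\varepsilon|\nabla\tilde h|\le C\sum_{b\sim a}|h_a-h_b|\quad\text{on }Q_a.\tag{2.9}
$$

*Proof of Proposition 6.* Put $\zeta=\sqrt{\mathcal Z}\ge\varepsilon$.

*Step 1: the residual.* We claim that for $j\le l_0$ and every $h$,
$$
|\mathcal E_\mu(u_j,h)-\lambda_j\langle u_j,h\rangle_\mu|\le C\zeta\|h\|_{1,\mu}.\tag{2.10}
$$
The expression inside the absolute value is $\langle e_j,h\rangle_\mu$, where $e_j(x)=\varepsilon^{-m-1}\int\phi_j(x,y)\,d\mu(y)-\lambda_ju_j(x)$. By (2.5), $|e_j|\le C\varepsilon+\varepsilon^{-1}\sum_{b\sim a}Z_b$ on $Q_a$. Hence $\|e_j\|_\mu\le C\zeta/\varepsilon$, and (2.8) controls the contribution of $h-\bar h$.

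For $\bar h$, use $\mu^{\otimes2}-\rho^{\otimes2}=\mu\otimes\nu+\nu\otimes\rho$ and the antisymmetry of $\phi_j$:
$$
|\mathcal E_\mu(u_j,\bar h)-\mathcal E_\rho(u_j,\bar h)|\le C\varepsilon^{m-1}\sum_{a\sim b}|h_a-h_b|(Z_a+Z_b)\le C\zeta\,\mathcal E_\mu(h)^{1/2}.
$$
By (2.5), $\mathcal E_\rho(u_j,\bar h)=\lambda_j\rho(u_j\bar h)+O(\varepsilon\|h\|_\mu)$. Finally, $|\nu(u_j\bar h)|\le\varepsilon^m\sum_a|h_a|Z_a\le C\zeta\|h\|_\mu$. This proves (2.10).

*Step 2: coercivity.* Let $h$ be orthogonal to $u_1,\dots,u_l$, with $\|h\|_\mu=1$. We show that $\mathcal E_\mu(h)\ge(\lambda_l+\lambda_{l+1})/2$, and may assume $\mathcal E_\mu(h)\le\lambda_{l+1}$.

Let $p$ be the $L^2(\rho)$-projection of $\tilde h$ onto the span of $u_1,\dots,u_{l_0}$. By (2.8) and (2.9), $\|\tilde h-p\|_\rho^2\le C_0/\lambda_{l_0+1}$, with $C_0$ independent of $l_0$. Since $p$ is $C$-Lipschitz and $K_a\le2$, we have $\|h-p\|_\mu\le\sqrt2\,\|\tilde h-p\|_\rho+C\varepsilon$.

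By (2.7), the Gram matrix of $u_1,\dots,u_{l_0}$ in $L^2(\mu)$ is $I+O(\zeta)$. So the numbers $y_j=\langle h,u_j\rangle_\mu$ satisfy
$$
\sum_{l<j\le l_0}y_j^2\ge1-2C_0/\lambda_{l_0+1}-C\zeta .
$$
With $P=\sum_{j\le l_0}y_ju_j$, estimate (2.10) gives
$$
\mathcal E_\mu(h)\ge2\mathcal E_\mu(P,h)-\mathcal E_\mu(P)\ge\sum_{l<j\le l_0}\lambda_jy_j^2-C\zeta .
$$
Fixing $l_0$ large and then requiring $\zeta$ to be small proves the claim. Consequently $\mathcal E_\mu(h)-\lambda_l\|h\|_\mu^2\ge c\|h\|_{1,\mu}^2$.

*Step 3: conclusion.* By (2.6), $\mathcal E_\mu(u_l)-\lambda_l\|u_l\|_\mu^2=\mu(\xi)+O(\mathcal Z)$. By (2.10), the cross term on the left of (2.2) is at most $C\zeta|\tau|\|h\|_{1,\mu}$ in absolute value. Young's inequality gives (2.2).

The functions $\tau u_l+h$ form a subspace of codimension at most $l-1$. By (2.7), $\|u_l\|_\mu^2=1+O(\zeta)$ and $\mu(\xi)=O(\zeta)$. The max–min principle now gives the bound on $\hat\lambda_l$. ∎

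### 2.3. Analysis of the Heavy Cells

We first introduce the length, in units of $\varepsilon$, of the cheapest network. Put $\kappa=L^3$ if $m=5$ and $\kappa=1$ if $m\ge6$, and set
$$
R=G^{1/m}\quad(m\le4),\qquad R=\min\{\varepsilon^{-1},(\kappa^2G/L^2)^{1/5}\}\quad(m\ge5).
$$
Call the case $m\ge5$, $R=\varepsilon^{-1}$ *saturated*. For $m\ge5$ we have $L\asymp\log(1/\varepsilon)$, $R\ge\varepsilon^{-1/2}$ and $H_*=\kappa\varepsilon^2G+\kappa^{1/5}G^{3/5}L^{4/5}$. Direct substitution gives
$$
H_*\ge L\sqrt{GR};\qquad H_*\asymp L\sqrt{GR}\ \text{ unless saturated};\qquad H_*\asymp\kappa G/R^2\ \text{ if }m\ge5.\tag{2.11}
$$

For an edge $e=\{a,b\}$ of the cell graph, loops included, put
$$
K_e=\max(K_a,K_b),\qquad\omega_e(v)=\varepsilon^{-1}\sup_{x\in Q_a,\,y\in Q_b}|v(x)-v(y)|.
$$

**Lemma 9.** *Suppose that $H\le\beta H_*$ with $\beta\le1$. There are a set $\mathcal B$ of cells containing the heavy cells, and functions $v_1,\dots,v_l$ with $|v_j|\le C$ and $v_j=u_j$ outside $\mathcal B$, such that*
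$$
\sum_{a\in\mathcal B}(1+K_a)+\sum_{e\cap\mathcal B\ne\emptyset}K_e^2\,\omega_e(v_j)^2\le C\beta G.\tag{2.12}
$$

*Proof.* Write $u=u_j$. For $s\ge8$ let $A_s=\{e:K_e>s\}$. Let $\mathsf d$ be the graph distance, and let $\mathsf d_s$ be the pseudodistance obtained by giving length zero to the edges of $A_s$.

Take $t=GL/H_*$, so that $\log t\asymp L$. Since $K/\log K$ increases on $[8,\infty)$,
$$
\sum_{8<K_e\le t}K_e^2\le\frac{CHt}{\log t}\le C\beta G,\qquad|A_t|\le\frac{CH}{t\log t}\le\frac{C\beta H_*^2}{GL^2}.\tag{2.13}
$$
By (2.11), $|A_t|\le C\beta R$ unless the case is saturated. We will make $\omega_e(v)$ vanish on $A_t$. Note that there are at most $H\le\beta G$ heavy cells, and that the first sum in (2.12) is at most $9|\mathcal B|+H$.

*Dimensions $m\le4$.* Let $\Omega$ be the set of cells $a$ for which, for some integer $r\ge1$, the graph ball $B(a,r)$ contains at least $r/2$ edges of $A_t$. It contains the endpoints of $A_t$. Vitali's lemma gives disjoint balls of this kind whose triples cover $\Omega$. Their radii sum to at most $2|A_t|$, so
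$$
|\Omega|\le C|A_t|^m\le C\beta G .
$$

Let $a\notin\Omega$ and $r=\mathsf d(a,b)\ge1$. The first $r$ edges of any simple path from $a$ to $b$ lie in $B(a,r)$, so fewer than half of them belong to $A_t$. Hence $\mathsf d_t(a,b)\ge\mathsf d(a,b)/2$.

It follows that $a\mapsto u(z_a)$ is $C\varepsilon$-Lipschitz for $\mathsf d_t$ outside $\Omega$. By McShane's formula and truncation, it extends to a bounded function $V$ on all cells with the same Lipschitz constant. Put $v=V_a$ on $Q_a$ for $a\in\Omega$, and $v=u$ elsewhere. Then $\omega_e(v)\le C$ on every edge and $\omega_e(v)=0$ on $A_t$. Let $\mathcal B$ consist of $\Omega$ and the heavy cells. Now (2.12) follows from (2.13).

*Dimensions $m\ge5$.* We first construct a bounded function $u^\flat$ such that
$$
|u^\flat-u|\le C\varepsilon R,\qquad\omega_e(u^\flat)\le C\ \text{ for all }e,\qquad\omega_e(u^\flat)=0\ \text{ on }A_t .
$$
In the saturated case take $u^\flat=0$. Otherwise let $U\subset\mathbb R$ be the union, over $\{a,b\}\in A_t$, of the convex hulls of $u(Q_a\cup Q_b)$. Its length is at most $C\varepsilon R$, and $u^\flat(x)=u(x)-|U\cap(-\infty,u(x)]|$ has the three properties.

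We claim that there is a function $\chi$ from the cells to $[0,1]$, independent of $u$ and equal to one at the endpoints of $A_t$, with
$$
\sum_eK_e^2|\nabla_e\chi|^2+R^{-2}|\operatorname{supp}\chi|\le CH/\kappa.\tag{2.14}
$$
Here $|\nabla_e\chi|=|\chi_a-\chi_b|$. Given the claim, put $v=(1-\chi)u+\chi u^\flat$, and let $\mathcal B$ consist of $\operatorname{supp}\chi$ and the heavy cells. Then $\omega_e(v)\le C+CR|\nabla_e\chi|$, and $\omega_e(v)=0$ on $A_t$. By (2.11), $R^2H/\kappa\le C\beta G$. So (2.13) and (2.14) imply (2.12).

For $m\ge6$, let $\chi$ be the indicator of the endpoints of $A_8$. Its support has at most $CH$ cells, and its gradient vanishes wherever $K_e>8$. This proves (2.14).

*The cutoff for $m=5$.* Let $S$ be the set of endpoints of $A_t$; if it is empty, take $\chi=0$. Let $r$ range over the powers of two in $[\varepsilon^{-1/20},\varepsilon^{-1/10}]$. There are $\asymp L$ of them. Define $\chi$ as the average of the functions
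$$
\chi_r(a)=\big(1-\mathsf d_{r^2}(a,S)/r\big)_+ .
$$
If $\chi_r(a)>0$, some simple path from $a$ to $S$ has fewer than $r$ edges outside $A_{r^2}$. Then either $\mathsf d(a,S)\le2r$, or $B(a,2r)$ contains at least $r$ edges of $A_{r^2}$. Double counting gives
$$
|\operatorname{supp}\chi_r|\le C\big(r^5|A_t|+r^4|A_{r^2}|\big).\tag{2.15}
$$
Thus $|\operatorname{supp}\chi|\le C\varepsilon^{-1/2}H\le CR^2H/L^3$.

Let $E_r$ be the set of edges where $\nabla\chi_r\ne0$. It is disjoint from $A_{r^2}$, and $|\nabla\chi_r|\le1/r$. Since the scales are dyadic,
$$
|\nabla_e\chi|^2\le CL^{-2}\Big(\sum_rr^{-1}\mathbf 1_{e\in E_r}\Big)^2\le CL^{-2}\sum_rr^{-2}\mathbf 1_{e\in E_r}.
$$
Counting the edges with $K_e\le8$ by (2.15), we obtain
$$
L^2\sum_eK_e^2|\nabla_e\chi|^2\le C\sum_r\Big(r^3|A_t|+r^2|A_{r^2}|+r^{-2}\!\!\sum_{8<K_e\le r^2}\!\!K_e^2\Big).
$$
The first term contributes at most $CH/L$, because $t\ge\varepsilon^{-1/2}$. The other two add up to
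$$
\sum_{e\in A_8}\sum_r\min\Big\{r^2,\frac{K_e^2}{r^2}\Big\}\le C\sum_{e\in A_8}\min\{K_e,\varepsilon^{1/10}K_e^2\}\le\frac CL\sum_{e\in A_8}K_e\log K_e\le\frac{CH}L .
$$
For the middle inequality, distinguish $K_e\ge\varepsilon^{-1/20}$ from $K_e<\varepsilon^{-1/20}$. The energy of $\chi$ is therefore at most $CH/L^3$, which proves (2.14). ∎

*Proof of Proposition 7.* Take the functions of Lemma 9. By (2.6) and (2.12),
$$
\mathbf E_{ij}:=\mathcal E_{\mu_n}(v_i,v_j)=\lambda_j\mathbf 1_{i=j}+2\nu(\Gamma_{ij})+O(\beta\delta),
$$
$$
\mathbf M_{ij}:=\langle v_i,v_j\rangle_{\mu_n}=\mathbf 1_{i=j}+\nu(u_iu_j)+O(\beta\delta).
$$
By (2.7), $\mathbf M$ is positive definite for small $\beta$, and
$$
\mathbf M^{-1/2}\mathbf E\mathbf M^{-1/2}=\operatorname{diag}(\lambda_1,\dots,\lambda_l)+\mathbf P,\qquad\|\mathbf P\|\le C\sqrt{\beta\delta},\qquad\mathbf P_{ll}=\mu_n(\xi)+O(\beta\delta).
$$
By the min–max principle, $\hat\lambda_l$ is at most the largest eigenvalue of this matrix. That eigenvalue is at most $\lambda_l+\|\mathbf P\|$. If $\lambda_{l-1}<\lambda_l$, it equals $\lambda_l+\mathbf P_{ll}+O(\|\mathbf P\|^2)$. ∎

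### 2.4. Branched Networks and Proof of Proposition 8

#### 2.4.1. Construction

A tree will have $q_j$ branches of length $\asymp2^j\varepsilon$ and relative density $k_j$, for $0\le j\le J$. These numbers come from the next lemma, proved in Appendix B.

**Lemma 10.** *Let $J\ge1$ and $1\le F\le2^{J(m-2)}$. There are integers $q_j$ with $q_J=1$ and $q_j/q_{j+1}\in\{1,2,4,\dots,2^m\}$, and non-decreasing numbers $k_j\in[1,2^{mj}]$, such that*
$$
\sum_{j=0}^J\Big(\frac{2^j}{q_jk_j^2}+\frac{2^{j(2-m)}}{q_j}\Big)\le\frac CF\tag{2.16}
$$
*and*
$$
W:=\sum_{j=0}^J(j+1)2^jq_jk_j\le C\begin{cases}J\,2^{J(m+1)/2},&m\le4,\\ J^3F+J\sqrt{8^JF},&m=5,\\ F+J\sqrt{8^JF},&m\ge6.\end{cases}\tag{2.17}
$$

Put $r=2^J\varepsilon$ and $\Theta=F\varepsilon^{m-2}$. We require $r$ to be below a small constant, so that exponential maps are uniformly bi-Lipschitz on $[-r/2,r/2]^m$. A network is specified by a *hub* $o\in\mathcal M$ and finitely many *centers* $z$ with $d(o,z)\le\Lambda r$, where $\Lambda\ge1$. Constants $C'$ may depend on $\Lambda$ and on the number of centers. Constants $C$ do not.

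For each center, subdivide $[-r/2,r/2]^m\subset T_z\mathcal M$ dyadically, so that cubes of level $j$ have side $2^j\varepsilon$. The top cube is *active*. In each active cube of level $j+1$, declare any $q_j/q_{j+1}$ of its children active. Every active cube receives a *branch* of nodes.

- For $j<J$, place $C_12^j$ equally spaced nodes on the segment from the center of the parent to the center of the cube, ending at the latter. Map them to $\mathcal M$ by $\exp_z$ and give them intensity $k(p)=k_j$.
- For $j=J$, place $\lceil d(o,z)/\theta\varepsilon\rceil+1$ equally spaced nodes on a shortest geodesic from $o$ to $z$, ending at $z$. Give them intensity $\Lambda k_J$.

The hub is one further node, of intensity $\Lambda k_J$. Each other node $p$ has a predecessor $p^-$ on its route to the hub, and $k(p^-)\ge k(p)$. We fix the integer $C_1$ so that $d(p,p^-)\le\theta\varepsilon$. Nodes on different branches are distinct even if their positions coincide. Write $a(p)$ for the cell containing $p$. The *leaves* are the last nodes of the branches of level zero.

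Define
$$
\tilde\rho=(1-w+\mathsf K)\rho,\qquad\mathsf K=\sum_pk(p)\mathbf 1_{Q_{a(p)}},\qquad w=\int\mathsf K\,d\rho .
$$
Let $\mathsf K_j$ be the contribution of level $j$ to $\mathsf K$, counting the hub at level $J$. A cell contains at most $C'$ nodes of each level, so $\mathsf K_j\le C'2^{mj}$. Convexity of $x\log(1+x)$, with weights $2^{-j-1}$, gives
$$
\mathsf K\log(1+\mathsf K)\le\sum_j\mathsf K_j\log(1+2^{j+1}\mathsf K_j)\le C'\sum_j(j+1)\mathsf K_j .
$$
Since $\mathsf K$ is either zero or at least one, it follows that
$$
w+\mathrm{KL}(\tilde\rho\,|\,\rho)\le C'\varepsilon^mW.\tag{2.18}
$$
In both applications below, $C'$ stays bounded and
$$
W=O(H_*),\qquad\delta=O(\Theta).\tag{2.19}
$$
In particular $w=o(\delta)$, so $\tilde\rho$ is a density, and $\mathrm{KL}(\tilde\rho\,|\,\rho)=O(\Psi)$.

#### 2.4.2. Resistance estimates

Sample from the mixture $\tilde\rho$ with labels, so that each point belongs either to the *bulk* or to one node. By Chernoff's bound, with probability tending to one every node receives between half and twice its expected number of points. The bulk then has $n'\ge(1-2w)n$ points.

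Given the labels, the bulk is an independent sample from $\rho$. By Lemma 5 and Chebyshev's inequality, with probability tending to one its empirical probability measure $\mu'$ is regular and $\mathcal Z(\mu')+|\mu'(\xi)|=o(\delta)$. We work on these events.

For a function $f$ on the sample, let $f_p$ be its average over the points labelled $p$. Define $f_a$ and $\tilde f$ using $\mu'$. Write
$$
\mathcal E_{\mu_n}(f)=(n'/n)^2\mathcal E_{\mu'}(f)+\mathcal N(f),
$$
where $\mathcal N\ge0$ collects the pairs not entirely in the bulk. For the tree at $z$, excluding the hub, put
$$
\mathcal N_z(f)=\varepsilon^{m-2}\sum_p\big[k(p)^2(f_p-f_{p^-})^2+(f_p-f_{a(p)})^2\big].
$$
Points in the cells of $p$ and $p^-$ interact with weight at least $\eta(5\theta)$. Different terms involve different pairs of labels. Jensen's inequality therefore gives $\sum_z\mathcal N_z(f)\le C\mathcal N(f)$.

Let $\pi_z(f)$ be the average of $f_{a(p)}$ over the $q_0$ leaves at $z$. Let $[f]_z$ be the mean of $\tilde f\circ\exp_z$ over the top cube. Finally, let $\mathcal D_z(f)=\varepsilon^{m-2}\sum(f_a-f_b)^2$, summed over the edges within distance $Cr$ of $z$.

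**Lemma 11.** *For every $f$,*
$$
(f_o-\pi_z(f))^2\le C\Theta^{-1}\mathcal N_z(f),\qquad(\pi_z(f)-[f]_z)^2\le C\Theta^{-1}\mathcal D_z(f).\tag{2.20}
$$
*Under (2.19), uniformly in $f$,*
$$
\frac1n\sum_{x_i\notin\text{bulk}}(f(x_i)-f_o)^2\le o(1)\,\mathcal N(f).\tag{2.21}
$$

*Proof.* For an active cube $S$, let $e(S)$ be the sum of $k(p)^2(f_p-f_{p^-})^2$ along its branch. Suppose $S$ has level $j$, and let $S=S_j\subset\dots\subset S_J$ be its ancestors. For a node $p$ on its branch, Cauchy–Schwarz along the route to the hub gives
$$
(f_p-f_o)^2\le C\Big(\sum_{i\ge j}\frac{2^i}{q_ik_i^2}\Big)\sum_{i\ge j}q_i\,e(S_i).
$$
The factor $\Lambda$ in the top intensity makes $C$ independent of $\Lambda$. Each active cube of level $i$ contains a fraction $1/q_i$ of the active cubes of level $j$. Hence (2.16) yields
$$
\frac1{q_j}\sum_{S\text{ of level }j}\ \max_{p\text{ on the branch of }S}(f_p-f_o)^2\le C\Theta^{-1}\mathcal N_z(f).\tag{2.22}
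$$
Also by (2.16), $1/q_0\le C/F$. So the average of $(f_p-f_{a(p)})^2$ over the leaves obeys the same bound. Together with (2.22) for $j=0$, this proves the first part of (2.20).

A branch of level $j$ carries at most $C'n\varepsilon^m2^jk_j$ points. The pairs within a node control the deviations $f(x_i)-f_p$. By (2.22), the left side of (2.21) is therefore at most $C'(\varepsilon^2+\varepsilon^mW/\Theta)\mathcal N(f)$. Since $\Psi\ll\delta$, this proves (2.21).

For the second part of (2.20), let $U_j$ be the union of the active cubes of level $j$, and let $M_j$ be the mean of $\varphi=\tilde f\circ\exp_z$ on $U_j$. Thus $M_J=[f]_z$. By (2.9),
$$
(\pi_z(f)-M_0)^2\le Cq_0^{-1}\varepsilon^{2-m}\mathcal D_z(f)\le C\Theta^{-1}\mathcal D_z(f).
$$
Applying the $L^1$ Poincaré inequality on each active cube and telescoping,
$$
|M_0-M_J|\le C\int|\nabla\varphi|\,Y,\qquad Y=\sum_jq_j^{-1}(2^j\varepsilon)^{1-m}\mathbf 1_{U_j}.
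$$
The sets $U_j$ increase with $j$, and $|U_i|=q_i(2^i\varepsilon)^m$. Therefore
$$
\int Y^2\le2\sum_jq_j^{-1}(2^j\varepsilon)^{1-m}\sum_{i\le j}2^i\varepsilon\le4\varepsilon^{2-m}\sum_j\frac{2^{j(2-m)}}{q_j}\le\frac C\Theta .
$$
Cauchy–Schwarz and (2.9) finish the proof. ∎

#### 2.4.3. Small deviations

Suppose that Assumption 3 holds and $\delta\le\delta_0$. We will choose a large constant $B\ge1$ and then a small $\delta_0\le1$.

Take a hub $o$ with $\nabla u_l(o)\ne0$, and two centers $z_\pm$ at distance $\Lambda r$ from $o$ in the directions $\pm\nabla u_l(o)$. The leaves lie within $Cr$ of their centers. So there are constants $\Lambda\ge1$ and $r_1\le1$, independent of $B$, such that
$$
\pi_{z_+}(u_l)-\pi_{z_-}(u_l)\ge r\qquad\text{whenever }r\le r_1.\tag{2.23}
$$

Let $2^J$ be the least power of two that is at least $\max\{(BG)^{1/m},r_1R/2\}$, and let $F=\max\{1,BG/4^J\}$. Then $F\le2^{J(m-2)}$, and $r\le r_1$ if $\delta_0$ is small. Moreover,
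$$
B\delta\le\Theta r^2\le r^m.\tag{2.24}
$$
Since $G^{1/m}\le R$, we have $2^J\asymp R$, with constants depending on $B$. Thus (2.11), (2.17) and (2.24) give (2.19).

Consider the functions $f$ on the sample whose restriction to the bulk is $\tau u_l+h$, with $h$ orthogonal to $u_1,\dots,u_l$ in $L^2(\mu')$. They form a subspace of codimension at most $l-1$. Put $X=\mathcal N(f)+\|h\|_{1,\mu'}^2$.

The Poincaré inequality on $B(o,Cr)$, with (2.8) and (2.9), gives
$$
([h]_{z_+}-[h]_{z_-})^2\le Cr^{2-m}X\le CX/\Theta .
$$
Apply the first part of (2.20) to $f$ and the second to $h$. By (2.23) we obtain $\tau^2r^2\le CX/\Theta$, and so
$$
\delta\tau^2\le CX/B.\tag{2.25}
$$

Since $[h]_{z_+}^2\le Cr^{-m}X$, the same estimates give $f_o^2\le C\tau^2+CX/\delta\le CX/\delta$. By (2.21) and $w=o(\delta)$, the points outside the bulk contribute $o(1)X$ to $\|f\|_{\mu_n}^2$. Applying (2.2) to $\mu'$ and then using (2.25), we find
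$$
\mathcal E_{\mu_n}(f)-(\lambda_l+\delta)\|f\|_{\mu_n}^2\ge(c-o(1))X-C\delta(\tau^2+X)\ge\Big(c-\frac CB-C\delta_0-o(1)\Big)X .
$$
Here $c$ and $C$ do not depend on $B$. For large $B$ and small $\delta_0$ the right side is non-negative. Hence $\hat\lambda_l\ge\lambda_l+\delta$.

#### 2.4.4. Deviations of order one

Now let $\delta_0\le\delta\le T$, for any fixed $\delta_0>0$. We do not use Assumption 3.

For a small constant $r_2$, choose $J$ with $r\in(r_2/2,r_2]$, and take $F=2^{J(m-2)}$, so that $\Theta=r^{m-2}$. Let the centers form a maximal $r/2$-separated set, and choose any hub. The number of centers and $\Lambda=\operatorname{diam}(\mathcal M)/r$ are bounded in $n$. Since $G\asymp\varepsilon^{-m}$, (2.17) gives (2.19).

By the Poincaré inequality and (2.20), the integral of $(\tilde f-f_o)^2$ over the image of the cube at $z$ is at most $Cr^2(\mathcal D_z(f)+\mathcal N_z(f))$. These images cover $\mathcal M$, and the balls $B(z,Cr)$ have bounded overlap. Summing over $z$ and using (2.8), (2.9) and (2.21), we get
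$$
\|f-f_o\|_{\mu_n}^2\le(Cr_2^2+o(1))\,\mathcal E_{\mu_n}(f)\qquad\text{for all }f,
$$
with $C$ independent of $r_2$. For small $r_2$ this gives $\hat\lambda_l\ge\hat\lambda_2\ge\lambda_l+T$. Together with (2.18), the two cases prove Proposition 8. ∎

### 2.5. Proof of Theorem 4

The conditioning event has probability at least $e^{-Cn\Psi}$, and $\Psi\ll\delta^2\le T\delta$. By Lemma 5 and Hoeffding's inequality, there is a constant $C_2$ such that, for each fixed $\beta>0$, the conditional probability of
$$
|\mu_n(\xi)|\le\beta\delta,\qquad\mathcal Z\le\beta\delta,\qquad H\le C_2H_*
$$
tends to one. This gives the first assertion.

For large $C$, a point with $N_i>Cn\varepsilon^m$ lies in or next to a heavy cell. There are at most $Cn\varepsilon^mH\le Cn\Psi$ such points, which gives the second assertion.

Finally, suppose that $\max_aK_a\le\beta t/C_2$, where $t=GL/H_*=\delta L/\Psi$. As in (2.13), $\sum_{K_e>8}K_e^2\le C\beta G$. So (2.12) holds with $v_j=u_j$ and $\mathcal B$ the set of heavy cells. Also $\varepsilon^mH=o(\delta)$. The proof of Proposition 7 then gives $\hat\lambda_l\le\lambda_l+C\beta\delta$, which contradicts the conditioning when $\beta$ is small. Hence some cell contains at least $ctn\varepsilon^m$ points. Cells have diameter less than $\varepsilon$, so the third assertion follows. ∎

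## 3. Geometric interpretation of the critical dimension

This section is informal and is not used in the proofs.

A tube of radius $\varepsilon$ and relative density $K$ uses a number of points proportional to $K$. Its conductance is proportional to $K^2$, because conductance counts pairs of points. For a tube carrying a current $I$, balancing the dissipation $I^2/K^2$ against the mass $K$ gives a cost $I^{2/3}$ per unit length. This is the cost of branched transport with exponent $2/3$, and its concavity rewards the merging of currents.

Suppose the network collects current from a set of dimension $s$. At scale $r$ it has $r^{-s}$ branches of length $r$, each carrying a current $r^s$. That scale costs $r^{1-s/3}$, so the total cost converges when $s<3$. On the other hand, the current must enter the network from the surrounding cloud with finite energy, which requires $s>m-2$.

The two conditions are compatible exactly when $m<5$, and then the thickest branches determine the cost. For $m\ge6$ the thinnest branches dominate at fixed $\delta$. About $\varepsilon^{2-m}$ cells are needed to produce a capacity of order one, and each costs $n\varepsilon^m$, for a total of $n\varepsilon^2$. For $m=5$ all scales contribute.

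## 4. Conclusions

Under Assumptions 1–3, both tails of $\hat\lambda_l$ are determined up to constant factors in the exponent. The Cramér–Rao variance of [13] governs them up to the scales $\delta_*$ and $\varepsilon^{m/2}$, respectively, and no further.

Outside the Gaussian ranges we have not identified the leading constants. We have shown that branched networks are optimal up to constants and that the conditioned sample localizes, but not that it converges to a particular network. Deviations below the scale in Assumption 2 are not covered. Normalized Laplacians need a separate analysis, because normalization changes the effect of a dense tube.

## Appendix A. Some estimates from Riemannian geometry

*Proof of (2.5).* Write $y=\exp_x(\varepsilon v)$ with $|v|\le2$. Since $|x-y|=\varepsilon|v|+O(\varepsilon^3)$, we have $\eta_\varepsilon(x,y)=\eta(|v|)+O(\varepsilon^2)$. Moreover,
$$
d\rho(y)=\varepsilon^m\big(\rho+\varepsilon\nabla\rho\cdot v+O(\varepsilon^2)\big)dv,\qquad\frac{u_j(y)-u_j(x)}\varepsilon=\nabla u_j\cdot v+\frac\varepsilon2\nabla^2u_j(v,v)+O(\varepsilon^2),
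$$
with all coefficients evaluated at $x$. Multiply these expansions and integrate. The odd terms vanish, and $\int\eta(|v|)v_iv_j\,dv=2\cdot\mathbf 1_{i=j}$. Both formulas follow.

*Proof of (2.8).* Call two cells *close* if $d(z_a,z_b)\le3\theta\varepsilon$. On a pair of close cells $\eta_\varepsilon\ge\eta(5\theta)$, and $\mu(Q_a)\asymp\varepsilon^m$ by regularity. The variance identity on each cell bounds the first term of (2.8). Jensen's inequality bounds the second term when it is restricted to close pairs. Following a geodesic, any $a\sim b$ are joined by a chain of boundedly many close pairs. Each close pair lies in boundedly many such chains, which gives (2.8).

*Proof of (2.9).* Take a partition of unity $\psi_a$ supported in $B(z_a,2\theta\varepsilon)$, with $|\nabla\psi_a|\le C/\varepsilon$. Put $\tilde h=\sum_ah_a\psi_a$. On $Q_a$ we have $\tilde h-h_a=\sum_{b\sim a}(h_b-h_a)\psi_b$, and (2.9) follows.

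## Appendix B. Proof of Lemma 10

Let $\lceil x\rceil_2$ be the least element of $\{1,2,4,\dots\}$ that is at least $x$.

**Dimensions $m\le4$.** Take
$$
q_j=\big\lceil2^{3(m-1)(J-j)/4}\big\rceil_2,\qquad k_j=2^{j(m-1)/2}.
$$
These have the required ratios and bounds. Furthermore,
$$
\frac{2^j}{q_jk_j^2}=\frac{2^{j(2-m)}}{q_j}\le2^{J(2-m)}\,2^{(m-5)(J-j)/4},\qquad2^jq_jk_j\le2\cdot2^{J(m+1)/2}\,2^{(m-5)(J-j)/4}.
$$
Both bounds decay geometrically in $J-j$ because $m<5$. This proves (2.16) and (2.17).

**Dimensions $m\ge5$.** Set
$$
(F_1,s,\gamma_j)=\begin{cases}\big(JF,\ 3,\ J^{-1}+2^{(j-J)/4}\big),&m=5,\\[2pt]\big(F,\ 7/2,\ 2^{-j/4}+2^{(j-J)/4}\big),&m\ge6,\end{cases}
$$
and take
$$
q_j=\min\big\{2^{m(J-j)},\lceil F_12^{-sj}\rceil_2\big\},\qquad k_j^2=\max\Big\{1,\frac{2^jF}{q_j\gamma_j}\Big\}.
$$
Both sequences in the minimum consist of powers of two with consecutive ratios in $[1,2^m]$, so the same holds for $q_j$. Since $\gamma_{j+1}\le2\gamma_j$, the $k_j$ are non-decreasing. Since $F_1\le2^{mJ}$, we have $q_j\ge2^{-mj}F_1$, which gives $k_j\le2^{mj}$.

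For (2.16), we have $\sum_j2^j/(q_jk_j^2)\le F^{-1}\sum_j\gamma_j\le C/F$ and
$$
\sum_j\frac{2^{j(2-m)}}{q_j}\le2^{-mJ}\sum_j4^j+\frac1{F_1}\sum_j2^{j(s+2-m)}\le\frac CF .
$$

Finally, $q_j\le2+2F_12^{-sj}$ gives
$$
2^jq_jk_j\le2^jq_j+\Big(\frac{8^jFq_j}{\gamma_j}\Big)^{1/2}\le C\,2^{j-J}\sqrt{8^JF}+C\begin{cases}JF,&m=5,\\2^{-j/8}F,&m\ge6.\end{cases}
$$
Multiplying by $j+1$ and summing proves (2.17). ∎
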